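# Two DoGs, One Leash: What Adaptive Primal–Dual Step Sizes Can and Cannot Do

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a well-tuned primal weight or penalty, PDHG and ADMM converge at the optimal rate $D_xD_y/T$, where $D_x$ and $D_y$ are the unknown distances to the primal and dual solutions. We show that no adaptive algorithm attains this rate, and we determine which rates are attainable. They are the right-hand sides of Young's inequality, $(\psi(D_x)+\psi^*(D_y))/T$ for a convex function $\psi$ of the user's choice. The characterization is tight up to constant rescalings, a small additive term and a double-logarithmic factor. Our upper bounds extend the Distance over Gradients (DoG) principle to two coupled distances. As a consequence, if the distances are known up to factors $\rho_x$ and $\rho_y$, the price of adaptivity is essentially $\min\{\rho_x,\rho_y\}$, even though the problem has no noise.

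## 1 Introduction

The primal–dual hybrid gradient method (PDHG) and the alternating direction method of multipliers (ADMM) underlie many large-scale convex solvers [1, 19]. Their speed depends heavily on one scalar, called the primal weight or the penalty. Consider the problem

$$\min_x\max_y\; L(x,y):=f(x)+\langle Kx,y\rangle-h(y),\qquad \|K\|\le 1,$$

and let $D_x,D_y$ be the distances from the initial point to the primal and dual solutions. With weight $\omega$, the error after $T$ iterations is of order $(\omega D_x^2+D_y^2/\omega)/T$ [7, 8]. The choice $\omega=D_y/D_x$ gives the minimax rate $D_xD_y/T$ [17, 18], but it depends on the solution.

Solvers therefore adjust $\omega$ as they run, by balancing residuals [11, 12] or by estimating the ratio of distances [1, 16]. To our knowledge, it has remained open whether any such rule can match the tuned rate.

There is reason to hope so. The optimal step size of SGD also depends on an unknown distance, and Ivgi, Hinder and Carmon [13] showed that it can be replaced by the largest distance traveled so far, at logarithmic cost. Their DoG analysis has two parts: a regret bound weighted by this running maximum, and a proof that, for suitably tamed steps, the maximum stays within a constant factor of the true distance.

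**Proposed algorithm.** We keep two nondecreasing distance estimates, $a_t$ for the primal and $b_t$ for the dual, and use the weight $\omega_t=b_t/a_t$. Two independent DoG estimates would mislead each other, since a distant dual solution can push the primal iterate far away. We therefore put both on one *leash*, a monotone curve $b=\psi'(a)$ fixed in advance. A single running maximum of the distance traveled moves the pair along this curve. Our lower bound shows that every algorithm implicitly commits to such a curve.

### 1.1 Summary of results

**Upper bounds.** For every convex $\psi$, one run of our algorithm has error $(\psi(8D_x)+\psi^*(8D_y))/T$, up to a small additive term and a logarithmic factor (Theorem 1). For power functions the factor is a constant. For a known budget, bisection makes it double-logarithmic for every $\psi$ (Theorem 2). The classical bound is the case of quadratic $\psi$.

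**Lower bounds.** The worst-case error of every algorithm is at least $(\psi(D_x)+\psi^*(D_y))/(32T)$ for some $\psi$ (Corollary 1). The underlying bound (Theorem 3) holds for randomized algorithms with $K=I$, so it covers ADMM with any penalty rule. For deterministic algorithms it also holds on linear programs.

**Consequences.** A guarantee that is never much worse than that of a fixed weight is never much better (Corollary 2). The price of adaptivity is $\min\{\rho_x,\rho_y\}$ up to a double logarithm (Corollary 3), whereas the fixed-weight bound gives $\sqrt{\rho_x\rho_y}$.

## 2 Algorithm Derivation

Run $T$ steps of PDHG with a fixed weight $\omega$, and let $r$ be the distance traveled in the method's own seminorm. Express this distance in primal and dual units, as $\alpha=r/\sqrt\omega$ and $\beta=r\sqrt\omega$. The standard analysis, with its last negative term kept, bounds the duality gap over balls of radii $R_x,R_y$ by

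$$\frac1T\Big(\beta R_x+\alpha R_y-\frac{\alpha\beta}2\Big).\tag{1}$$

Suppose that the run ends with $\beta=\psi'(\alpha)$. Then $\alpha\beta=\psi(\alpha)+\psi^*(\beta)$, and Young's inequality bounds (1) by $(\psi(2R_x)+\psi^*(2R_y))/(2T)$ for all radii at once.

The condition $\beta=\psi'(\alpha)$ is an implicit equation for $\omega$, analogous to the one Carmon and Hinder [5] found for SGD. DoG makes their equation explicit by enforcing it at every step with a running maximum, and we do the same. One more ingredient is needed. Whenever one estimate grows, we shrink the *other* variable toward its initial value by the same factor. This keeps the analysis in a single seminorm, however much the weight changes.

## 3 Theoretical Analysis

### 3.1 Preliminaries

**Problem setting.** After scaling and translating, we may assume that $\|K\|\le1$ and that the initial point is the origin.

**Assumption 1.** The functions $f,h$ are proper, closed and convex on Euclidean spaces, $\|K\|\le 1$, and $L$ has a saddle point.

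The saddle points form a product of closed convex sets. Let $z_\star=(x_\star,y_\star)$ be the one of least norm, let $L_\star=L(z_\star)$, and let $D=(D_x,D_y)=(\|x_\star\|,\|y_\star\|)$. For $z=(x,y)$, $u=(u_x,u_y)\in\operatorname{dom}f\times\operatorname{dom}h$ and $R=(R_x,R_y)$, define

$$\operatorname{gap}(z;u)=L(x,u_y)-L(u_x,y),\qquad \operatorname{Gap}_R(z)=\sup_{\|u_x\|\le R_x,\ \|u_y\|\le R_y}\operatorname{gap}(z;u).$$

The function $\operatorname{gap}(\cdot;u)$ is convex, and $\operatorname{gap}(\cdot;z_\star)\ge0$. We always take $R\ge D$ entrywise. For the problem of minimizing $f$ subject to $Kx=c$, and $R_y\ge2D_y$, the gap bounds both $|f(x)-L_\star|$ and $\frac12R_y\|Kx-c\|$.

An algorithm has *budget* $T$ if it makes at most $T$ calls, in any order, to each of four oracles. Two oracles multiply by $K$ and $K^\top$. The other two return a proximal point of $f$ or $h$, for any step size, together with the function value there.

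**Definition 1.** A function $\Phi:(0,\infty)^2\to[0,\infty]$ is a *guarantee* of a budget-$T$ algorithm if its output $\hat z$ satisfies $\mathbb E\operatorname{Gap}_R(\hat z)\le\Phi(R)/T$ for every $R$ and every problem with $D\le R$.

Matching the tuned rate means having a guarantee of order $R_xR_y$.

**The leash.** A *Young function* is a closed convex $\psi:[0,\infty)\to[0,\infty]$ with $\psi(0)=0$ that is neither identically $0$ nor identically $\infty$ on $(0,\infty)$. Its conjugate is $\psi^*(b)=\sup_{a\ge0}\{ab-\psi(a)\}$. Fix such a $\psi$ and a small initial scale $s_\epsilon>0$. For $s>0$, define

$$a(s)=\operatorname*{argmin}_{a>0}\{\psi(a)-s\log a\},\qquad b(s)=\frac s{a(s)},$$

and let

$$\Psi(R)=\max\{s_\epsilon,\ \psi(8R_x)+\psi^*(8R_y)\}.$$

**Lemma 1.** The functions $a(\cdot),b(\cdot)$ are well defined, continuous and nondecreasing. For all $s>0$ and $R\ge0$,

$$b(s)R_x+a(s)R_y\le\frac{\Psi(R)+s}8.\tag{2}$$

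*Proof.* The objective defining $a(s)$ is proper, closed and strictly convex, and it diverges at $0$ and $\infty$. Hence it has a unique minimizer, which satisfies $b(s)\in\partial\psi(a(s))$.

Since $\partial\psi$ is monotone, $a$ and $b$ never move in opposite directions. Their product is $s$, so both are nondecreasing. It follows that $1\le a(s')/a(s)\le s'/s$ for $s'\ge s$, which gives continuity.

For (2), add the inequalities $8R_xb\le\psi(8R_x)+\psi^*(b)$ and $8R_ya\le\psi(a)+\psi^*(8R_y)$, and use $\psi(a)+\psi^*(b)=ab=s$. ∎

**Algorithm statement.** The step $z^+=\mathrm{PDHG}_\omega(z)$ is

$$x^+=\operatorname{prox}_{f/\omega}(x-K^\top y/\omega),\qquad y^+=\operatorname{prox}_{\omega h}\big(y+\omega K(2x^+-x)\big).$$

For $K=I$ this is Douglas–Rachford splitting, which is equivalent to ADMM [7]. The associated bilinear form

$$\langle z,z'\rangle_\omega=\omega\langle x,x'\rangle+\omega^{-1}\langle y,y'\rangle-\langle Kx,y'\rangle-\langle Kx',y\rangle$$

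is positive semidefinite, and we write $\|\cdot\|_\omega$ for its seminorm. When $\omega=1$ we use the subscript $K$.

Start from $z_0=0$ and $s_0=s_\epsilon$. Writing $a_t=a(s_t)$, $b_t=b(s_t)$ and $\omega_t=b_t/a_t$, iterate

$$\begin{aligned}z_t^+&=\mathrm{PDHG}_{\omega_t}(z_t),\\ s_{t+1}&=\max\big\{s_t,\ \|(b_tx_t^+,\,a_ty_t^+)\|_K\big\},\\ z_{t+1}&=\Big(\frac{b_t}{b_{t+1}}x_t^+,\ \frac{a_t}{a_{t+1}}y_t^+\Big).\end{aligned}\tag{Leash}$$

Each iteration needs one call to each oracle. The output $\bar z_T$ is the average of $z_0^+,\dots,z_{T-1}^+$ with weights $w_t=s_t/s_{t+1}$.

### 3.2 Duality gap bounds in terms of the observed scale

We begin with the standard one-step inequality [8].

**Lemma 2.** If $z^+=\mathrm{PDHG}_\omega(z)$, then

$$\operatorname{gap}(z^+;u)\le\langle z^+-z,u\rangle_\omega+\tfrac12\|z\|_\omega^2-\tfrac12\|z^+\|_\omega^2.$$

*Proof.* The optimality conditions of the proximal steps give

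$$\begin{aligned}f(x^+)-f(u_x)&\le\langle\omega(x-x^+)-K^\top y,\ x^+-u_x\rangle,\\ h(y^+)-h(u_y)&\le\langle\omega^{-1}(y-y^+)+K(2x^+-x),\ y^+-u_y\rangle.\end{aligned}$$

The remaining terms of the gap equal $\langle K(x^+-u_x),y^+\rangle-\langle Kx^+,y^+-u_y\rangle$. Summing, we get $\operatorname{gap}(z^+;u)\le\langle z-z^+,z^+-u\rangle_\omega$. Finally, $\langle z-z^+,z^+\rangle_\omega\le\frac12\|z\|_\omega^2-\frac12\|z^+\|_\omega^2$. ∎

For a fixed weight, summing Lemma 2 and using $\|u\|_\omega\le\sqrt\omega\|u_x\|+\|u_y\|/\sqrt\omega$ proves (1) for the uniform average, with $r=\|z_T\|_\omega$. Maximizing over $r$ gives the classical guarantee $\omega R_x^2+R_y^2/\omega$.

To handle changing weights, let $\zeta_t=(b_tx_t,a_ty_t)$. The shrinking step ensures that $\zeta_{t+1}=(b_tx_t^+,a_ty_t^+)$. Thus

$$s_t=\max\Big\{s_\epsilon,\ \max_{k\le t}\|\zeta_k\|_K\Big\}$$

is exactly DoG's running maximum for the sequence $\zeta_t$. Given $u$, define

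$$\xi_t=\langle\zeta_t,(u_x,0)\rangle_K,\qquad \eta_t=\langle\zeta_t,(0,u_y)\rangle_K.$$

Then $\xi_0=\eta_0=0$, and Cauchy–Schwarz gives $|\xi_t|\le s_t\|u_x\|$ and $|\eta_t|\le s_t\|u_y\|$. Moreover, $s_t\langle z,z'\rangle_{\omega_t}=\langle(b_tx,a_ty),(b_tx',a_ty')\rangle_K$. Multiplying Lemma 2 by $s_t$ therefore yields

$$s_t\operatorname{gap}(z_t^+;u)\le b_t(\xi_{t+1}-\xi_t)+a_t(\eta_{t+1}-\eta_t)+\tfrac12\|\zeta_t\|_K^2-\tfrac12\|\zeta_{t+1}\|_K^2.\tag{3}$$

The first two terms are increments multiplied by monotone coefficients. We bound them with the summation by parts that [13] applies to gradient noise.

**Lemma 3.** Suppose that $0\le c_0\le\dots\le c_{t-1}$, $\xi_0=0$, and $|\xi_k|\le M$ for $k\le t$. Then $\sum_{k<t}c_k(\xi_{k+1}-\xi_k)\le2Mc_{t-1}$.

*Proof.* The sum equals $c_{t-1}\xi_t-\sum_{k=1}^{t-1}(c_k-c_{k-1})\xi_k$. ∎

**Proposition 1.** Define

$$\tilde a(s)=2a(s)+\int_{s_\epsilon}^s a(\sigma)\frac{d\sigma}\sigma,\qquad \tilde b(s)=2b(s)+\int_{s_\epsilon}^s b(\sigma)\frac{d\sigma}\sigma.$$

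If $T>\log(s_T/s_\epsilon)$, then

$$\operatorname{Gap}_R(\bar z_T)\le\frac{\tilde b(s_T)R_x+\tilde a(s_T)R_y}{T-\log(s_T/s_\epsilon)}.$$

*Proof.* Fix $u$ with $\|u_x\|\le R_x$ and $\|u_y\|\le R_y$. Divide (3) by $s_{t+1}$ and sum over $t<T$. The left side becomes $\sum_t w_t\operatorname{gap}(z_t^+;u)$. The quadratic terms contribute at most

$$\frac12\sum_{t<T}\Big(\frac{\|\zeta_t\|_K^2}{s_t}-\frac{\|\zeta_{t+1}\|_K^2}{s_{t+1}}\Big)\le0.$$

Next, let $\bar\xi_t=\xi_t/s_t$, so that $|\bar\xi_t|\le R_x$. We have

$$\frac{b_t(\xi_{t+1}-\xi_t)}{s_{t+1}}=b_t(\bar\xi_{t+1}-\bar\xi_t)+b_t(1-w_t)\bar\xi_t.$$

By Lemma 3, the first terms on the right sum to at most $2b(s_T)R_x$. For the second terms, $1-w_t\le\log(s_{t+1}/s_t)$ gives $b_t(1-w_t)\le\int_{s_t}^{s_{t+1}}b(\sigma)\,d\sigma/\sigma$. The terms involving $\xi$ therefore total at most $\tilde b(s_T)R_x$. Likewise, those involving $\eta$ total at most $\tilde a(s_T)R_y$.

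The same bound on $1-w_t$ gives $\sum_tw_t\ge T-\log(s_T/s_\epsilon)$, and Jensen's inequality completes the proof. ∎

### 3.3 Stability bound

It remains to show that the scale stops growing.

**Proposition 2.** For all $t$, we have $s_t\le\Psi(D)$.

*Proof.* Since $s_0\le\Psi(D)$, it suffices to consider $t$ with $s_t>s_{t-1}$. For such $t$ we have $\|\zeta_t\|_K=s_t$. Sum (3) with $u=z_\star$ and apply Lemma 3:

$$0\le\sum_{k<t}s_k\operatorname{gap}(z_k^+;z_\star)\le2s_t(b_{t-1}D_x+a_{t-1}D_y)-\tfrac12s_t^2.$$

Together with (2), this gives

$$s_t\le4(b_{t-1}D_x+a_{t-1}D_y)\le\tfrac12\big(\Psi(D)+s_{t-1}\big)\le\tfrac12\big(\Psi(D)+s_t\big).\qquad∎$$

**Theorem 1.** Suppose that Assumption 1 holds and $\Psi(D)<\infty$, and let $\Lambda=\log(\Psi(D)/s_\epsilon)$. For all $T\ge\max\{1,2\Lambda\}$ and $R\ge D$, the output of (Leash) satisfies

$$\operatorname{Gap}_R(\bar z_T)\le\Big(1+\frac H2\Big)\frac{\Psi(R)}T$$

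with $H=\Lambda$. If $\psi(a)$ is proportional to $a^p$, where $p>1$ and $1/p+1/q=1$, the bound also holds with $H=\max\{p,q\}$.

*Proof.* Let $S=\Psi(D)$. By Proposition 2 and monotonicity, $\tilde a(s_T)\le\tilde a(S)\le(2+\Lambda)a(S)$, and similarly for $b$. For a power function, $a(s)\propto s^{1/p}$ and $b(s)\propto s^{1/q}$, so we may replace $\Lambda$ here by $p$ and $q$ respectively.

By (2), the numerator in Proposition 1 is at most $(2+H)(\Psi(R)+S)/8\le(2+H)\Psi(R)/4$. The denominator is at least $T/2$. ∎

**Examples.** Power functions give the rate $O_p\big((R_x^p+R_y^q+s_\epsilon)/T\big)$. If a bound $G\ge D_y$ is known, we can take $\psi(a)=8Ga$. Then $\Psi(R_x,G)=\max\{s_\epsilon,64GR_x\}$, which is linear in the unknown primal distance.

When $T$ is known in advance, we can instead solve the implicit equation of Section 2 by bisection. Appendix A proves the following result.

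**Theorem 2.** For every $\psi$, $s_\epsilon$ and $T$ there is a budget-$T$ algorithm with the following property. Suppose that Assumption 1 holds, and let $\lambda=\log_2\big(2+2\log_2(\Psi(D)/s_\epsilon)\big)$. If $T\ge12\lambda$, then for all $R\ge D$,

$$\operatorname{Gap}_R(\hat z)\le\frac{15\lambda\,\Psi(R)}T.$$

## 4 Lower Bounds

### 4.1 Two problems that look alike

Imagine pulling on a long rope whose far end is out of sight. If the end is free, the rope moves a long way and carries no tension. If the end is tied, the rope carries tension and does not move. Displacement is the primal variable and tension is the dual variable, so $D_xD_y$ is small in both cases. The optimal values differ, however, and each oracle call reveals only a little more of the rope.

**Theorem 3.** Let $R_x,R_y,r_x,r_y>0$ and $T\ge1$. For every randomized budget-$T$ algorithm, there is a *free* problem with $D\le(R_x,r_y)$ and a *tied* problem with $D\le(r_x,R_y)$ on which its outputs satisfy

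$$\mathbb E\operatorname{Gap}^{\rm free}_{(R_x,r_y)}+\mathbb E\operatorname{Gap}^{\rm tied}_{(r_x,R_y)}\ge\frac{R_xR_y}{16T}.$$

Both problems may be taken to have $K=I$. If the algorithm is deterministic, they may instead be linear programs for which $f$ and $h$ are given explicitly.

The proof reduces to distinguishing two optimal values.

**Lemma 4.** Consider two problems in which $h$ is positively homogeneous with $h(0)=0$, and suppose that $f^{\rm tied}=f^{\rm free}$ on $\operatorname{dom}f^{\rm tied}$. If $D^{\rm free}\le(R_x,0)$ and $D^{\rm tied}\le(r_x,R_y/2)$, then every $z$ satisfies

$$\operatorname{Gap}^{\rm free}_{(R_x,r_y)}(z)+\operatorname{Gap}^{\rm tied}_{(r_x,R_y)}(z)\ge L_\star^{\rm tied}-L_\star^{\rm free}.$$

*Proof.* We may assume $x\in\operatorname{dom}f^{\rm tied}$, since otherwise the second gap is infinite. Write $f(x)$ for the common value of the two functions. In each problem $L(x_\star,y)\le L_\star$, so the gap is at least $L(x,u_y)-L_\star$ for every admissible $u_y$.

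In the free problem, $u_y=0$ shows that the gap is at least $f(x)-L_\star^{\rm free}$. In the tied problem, take $u_y=2y_\star$. By homogeneity,

$$L(x,2y_\star)=2L(x,y_\star)-f(x)\ge2L_\star^{\rm tied}-f(x),$$

so the gap is at least $L_\star^{\rm tied}-f(x)$. Adding the two bounds proves the claim. ∎

We now give the construction for linear programs, which contains the main idea. The randomized case is in Appendix B.

*Proof of Theorem 3 for deterministic algorithms.* Let $n=2T+1$, $\ell=R_x/\sqrt n$ and $\mu=R_y/(4\sqrt n)$. Let $p_1,\dots,p_n$ and $v_1,\dots,v_n$ be two orthonormal families in $\mathbb R^{2n}$, where $v_1$ is the first coordinate vector. Set $h=0$, and set $f(x)=-\mu\langle v_1,x\rangle$ if $\langle v_1,x\rangle\le\ell$ and $f(x)=\infty$ otherwise. Both problems minimize $f$ subject to $Kx=0$, with

$$K^{\rm free}=\frac12\sum_{i<n}p_i(v_i-v_{i+1})^\top,\qquad K^{\rm tied}=K^{\rm free}+\frac12p_nv_n^\top.$$

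Each matrix is half the difference of two partial isometries, so it has norm at most $1$.

The free problem has the saddle point $(\ell\sum_iv_i,\,0)$, with value $-\mu\ell$. The tied problem has the saddle point $(0,\,2\mu\sum_ip_i)$, with value $0$, because $(K^{\rm tied})^\top(2\mu\sum_ip_i)=\mu v_1$. The two nonzero vectors have norms $R_x$ and $R_y/2$. Lemma 4 therefore applies, and its right side is $\mu\ell\ge R_xR_y/(12T)$.

It remains to make the algorithm return the same point on both problems. By padding with zero queries, assume that it requests exactly $n-1$ products, with vectors $q_1,\dots,q_{n-1}$. On receiving $q_t$, extend the two families by unit vectors $p_t$ and $v_{t+1}$ orthogonal to $q_1,\dots,q_t$. This is possible because $2t<2n$. Answer the query using the matrix $\frac12\sum_{i\le t}p_i(v_i-v_{i+1})^\top$. At the end, choose $p_n$ orthogonal to all queries and to the earlier $p_i$.

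The terms omitted from the $t$th answer involve only vectors $p_i,v_i$ with $i>t$, all of which are orthogonal to $q_t$. Every answer is thus correct for both matrices. ∎

Since the optimal values differ, the same order of error is unavoidable for the objective value alone. Grid search does not escape the bound either. It produces a list containing a good point, but that point cannot in general be identified.

### 4.2 Every algorithm has a leash

By Theorem 3, every guarantee satisfies

$$\Phi(R_x,r_y)+\Phi(r_x,R_y)\ge\frac{R_xR_y}{16}\qquad\text{for all }R_x,R_y,r_x,r_y>0.\tag{4}$$

Letting $r_x,r_y\to0$ shows that no multiple of $R_xR_y$ is a guarantee. More generally, we obtain a converse to Theorems 1 and 2.

**Corollary 1.** For every guarantee $\Phi\not\equiv\infty$ there is a Young function $\psi$ such that

$$\Phi(R)\ge\frac{\psi(R_x)+\psi^*(R_y)}{32}\qquad\text{for all }R.$$

*Proof.* Define

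$$\psi(a)=\max\Big\{0,\ \sup_{r,b>0}\big(ab-16\Phi(r,b)\big)\Big\}.$$

This function is closed and convex, and $\psi(0)=0$. By (4), $\psi(R_x)\le16\Phi(R)$. By definition, $aR_y-\psi(a)\le16\Phi(R)$ for every $a$, so $\psi^*(R_y)\le16\Phi(R)$. At a point where $\Phi$ is finite, these two inequalities also show that $\psi$ is a Young function. ∎

**Corollary 2.** Let $Q(R)=\omega R_x^2+R_y^2/\omega$. If a guarantee satisfies $\Phi\le CQ$ everywhere, then $\Phi\ge Q/(2048C)$ everywhere.

*Proof.* By (4), $\Phi(R)\ge R_xb/16-CQ(r,b)$ for all $r,b>0$. Letting $r\to0$ and taking $b=\omega R_x/(32C)$ gives $\Phi(R)\ge\omega R_x^2/(1024C)$. Symmetrically, $\Phi(R)\ge R_y^2/(1024C\omega)$. Averaging the two bounds proves the claim. ∎

Following [6], define the price of adaptivity $\mathrm{PoA}_T(\rho_x,\rho_y)$ as the infimum, over guarantees of budget-$T$ algorithms, of

$$\sup_{R\in[1,\rho_x]\times[1,\rho_y]}\frac{\Phi(R)}{R_xR_y}.$$

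**Corollary 3.** Let $\rho_x,\rho_y\ge1$, $\lambda=\log_2(2+2\log_2\max\{\rho_x,\rho_y\})$ and $T\ge12\lambda$. Then

$$\frac{\min\{\rho_x,\rho_y\}}{32}\le\mathrm{PoA}_T(\rho_x,\rho_y)\le960\,\lambda\min\{\rho_x,\rho_y\}.$$

*Proof.* Applying (4) at $(\rho_x,1)$ and $(1,\rho_y)$ gives $(\rho_x+\rho_y)\mathrm{PoA}_T\ge\rho_x\rho_y/16$, which implies the lower bound.

If $\rho_y\le\rho_x$, apply Theorem 2 with $\psi(a)=8\rho_ya$ and $s_\epsilon=64\rho_y$. On the given range, $\Psi(R)=64\rho_yR_x\le64\rho_yR_xR_y$ and $\Psi(D)/s_\epsilon\le\rho_x$. If $\rho_x<\rho_y$, argue in the same way with $\psi$ the indicator of $[0,8\rho_x]$ and $s_\epsilon=64\rho_x$. ∎

**The obstacle is one number.** If $L_\star$ is known and we can project onto level sets, the level-set approach [2] attains the tuned rate. Run accelerated projected gradient descent [4] from the origin on $\frac12\|Kx-p\|^2$ over the set $\{(x,p):f(x)+h^*(p)\le L_\star\}$. This set contains $(x_\star,Kx_\star)$, so $T$ steps give $\|K\hat x-\hat p\|=O(D_x/T)$. Hence $L(\hat x,y)\le L_\star+O(D_x\|y\|/T)$ for all $y$, and the dual side is symmetric.

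## 5 Related Work

Residual balancing is due to He, Yang and Wang [12], and Goldstein, Li and Yuan [11] developed it for PDHG. Wohlberg [21] documents its sensitivity to scaling. Other rules use curvature estimates [23], ratios of iterate norms [16], or ratios of distances traveled, as in the PDLP solver [1]. Convergence proofs for such rules typically require the changes in the weight to be summable, and do not show that adaptation improves the worst-case bound. Stronger results hold under strong convexity [10, 20], which we do not assume.

Our algorithm builds on DoG [13], from which we take the running maximum, the regret weighted by it, the separate stability argument and Lemma 3. The implicit-equation viewpoint and the bisection schedule come from [5]. Shrinking toward the initial point resembles the stabilization of online mirror descent in [9]. Jacobsen and Cutkosky [14] give comparator-adaptive bounds for saddle point problems at the slower rate $1/\sqrt T$.

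The chain construction and the resisting oracle follow the classical lower bounds [17, 18], which treat known radii. Appendix B splits a randomly rotated chain between two proximal oracles, as do Woodworth and Srebro [22]. Polynomial prices of adaptivity are known in stochastic optimization when both the distance and the noise scale are uncertain [3, 6, 15]. Those bounds rely on rare samples, whereas our oracles are exact.

## 6 Limitations and Outlook

Our upper bounds rescale the radii by a constant, include the floor $s_\epsilon$, and require $T$ to exceed a logarithmic or double-logarithmic threshold. For general $\psi$, we do not know whether the double-logarithmic factor is necessary. We also assume a known bound on $\|K\|$.

The hard instances depend on $T$ and have high dimension. They do not rule out gains from adaptation on structured problems, or in the regime of linear convergence. They do show that an explanation for the success of adaptive weights must use more than the two distances. Finally, we have not tested (Leash) numerically, and choosing a good leash for a given application is left for future work.

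## A Proof of Theorem 2

Write $S=\Psi(D)$, $\kappa=S/s_\epsilon$, $\Omega(s)=b(s)/a(s)$ and $\omega_0=\Omega(s_\epsilon)$. Since $\Omega(s)=s/a(s)^2=b(s)^2/s$, Lemma 1 gives

$$s_\epsilon/s\le\Omega(s)/\omega_0\le s/s_\epsilon\qquad\text{for }s\ge s_\epsilon.\tag{5}$$

A *run* with weight $\omega$ takes $n\ge1$ ordinary PDHG steps from the origin and returns their average $\bar z$. Define

$$e=\max\{s_\epsilon,\|z_n\|_\omega^2\},\qquad\alpha=\sqrt{e/\omega},\qquad\beta=\sqrt{e\omega}.$$

Summing Lemma 2 gives, for all $R\ge D$,

$$0\le n\operatorname{Gap}_R(\bar z)\le\beta R_x+\alpha R_y-\tfrac12\|z_n\|_\omega^2\le\beta R_x+\alpha R_y-\tfrac12\alpha\beta+\tfrac12s_\epsilon.\tag{6}$$

Call the run *low* if $\omega\le\Omega(e)$, and *high* otherwise.

**Extreme weights bracket the leash.** We claim that every run with $\omega>4\kappa^2\omega_0$ is high. Suppose that such a run is low. By (5), $e>4\kappa^2s_\epsilon\ge4S$. Hence $e=\|z_n\|_\omega^2$, and (6) with $R=D$ gives

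$$e\le2\beta D_x+2\alpha D_y.$$

Because the run is low, $\beta\le b(e)$. So (2) gives $2\beta D_x\le(S+e)/4<e/2$. At $s=s_\epsilon$, inequality (2) gives $a(s_\epsilon)D_y\le S/4$. Since $a(s_\epsilon)=\sqrt{s_\epsilon/\omega_0}$, we obtain

$$2\alpha D_y\le\frac S2\sqrt{\frac{e\,\omega_0}{s_\epsilon\,\omega}}\le\frac{\sqrt{e\,s_\epsilon}}4\le\frac e4.$$

These bounds give $e<3e/4$, a contradiction. Exchanging the primal and dual quantities shows that every run with $\omega<\omega_0/(4\kappa^2)$ is low.

**The search.** For $k=1,2,4,8,\dots$, set $n=\lfloor T/(6k)\rfloor$ and run the weights $\omega_02^{-2^k}$ and $\omega_02^{2^k}$. If $n=0$, return an arbitrary point instead.

Stop at the first $k$ for which the smaller weight is low and the larger is high. Then bisect the exponent, keeping a low run at the left end and a high run at the right. After $k+1$ further runs, we have a low run with some weight $\omega_1$ and a high run with weight $2\omega_1$.

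The bracketing runs use at most $\sum_k2T/(6k)\le2T/3$ steps, and the bisection uses at most $T/3$. The search stops once $2^{2^k}>4\kappa^2$, that is, once $k>\lambda$. Hence $k\le2\lambda$, and $T\ge12\lambda$ ensures that $n\ge\max\{1,T/(24\lambda)\}$.

**The output.** Let $(\alpha_i,\beta_i,\bar z_i)$, for $i=1,2$, belong to the final low and high runs. For $\theta\in[0,1]$, let $(\alpha,\beta,\hat z)$ be their combination with weights $1-\theta$ and $\theta$.

The function $\beta/\alpha-\Omega(\alpha\beta)$ is continuous in $\theta$, nonpositive at $0$ and positive at $1$. Choose a zero and output the corresponding $\hat z$. With $s=\alpha\beta$, we then have $(\alpha,\beta)=(a(s),b(s))$. Jensen's inequality and $\beta\le2\omega_1\alpha$ give

$$(1-\theta)\alpha_1\beta_1+\theta\alpha_2\beta_2\ge\omega_1\alpha^2\ge s/2.$$

By convexity of the gap, (6) and (2),

$$n\operatorname{Gap}_R(\hat z)\le\frac{\Psi(R)+s}8-\frac s4+\frac{s_\epsilon}2\le\frac58\Psi(R).$$

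The theorem follows from $n\ge T/(24\lambda)$. ∎

## B Proof of Theorem 3 for Randomized Algorithms

**The problems.** Let $n=4T+2$, $\ell=R_x/\sqrt n$ and $\mu=R_y/(2\sqrt n)$. Choose $\gamma>0$ with $n\gamma\le\ell/10$ and $n^{3/2}\gamma\le r_x$. Let $v_1,\dots,v_n$ be a uniformly random orthonormal family in $\mathbb R^N$, and put $v_{n+1}=0$. For $1\le i\le n$, let *link* $i$ be the constraint

$$\langle v_i-v_{i+1},x\rangle\le\gamma.$$

Define the following functions, all of which are infinite outside the ball $\|x\|\le R_x$.

- The function $g$ is $0$ where all odd links hold, and $\infty$ elsewhere.
- The function $f^{\rm tied}$ is $-\mu\min\{\langle v_1,x\rangle,\ell\}$ where all even links hold, and $\infty$ elsewhere.
- The function $f^{\rm free}$ is the same as $f^{\rm tied}$, but without link $n$.

Take $K=I$ and $h=g^*$, which is a support function. A pair $(x,y)$ is a saddle point if $-y\in\partial f(x)$ and $y\in\partial g(x)$.

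In the free problem, $x=\ell\sum_iv_i$ minimizes both $f^{\rm free}$ and $g$. Hence $(x,0)$ is a saddle point, with $\|x\|=R_x$ and value $-\mu\ell$.

In the tied problem, let

$$x=\gamma\sum_i(n+1-i)v_i,\qquad y=\mu\sum_{i\text{ odd}}(v_i-v_{i+1}).$$

Then $\|x\|\le\min\{r_x,R_x\}$ and $\|y\|=R_y/2$. Every link is active at $x$, so $y\in\partial g(x)$. Since $\langle v_1,x\rangle=n\gamma<\ell$, we also have

$$-y=-\mu v_1+\mu\sum_{i\text{ even}}(v_i-v_{i+1})\in\partial f^{\rm tied}(x).$$

Thus $(x,y)$ is a saddle point with value $-\mu n\gamma$. Lemma 4 applies, and its right side is at least $0.9\mu\ell\ge0.9R_xR_y/(12T)$.

**A common simulation.** By Moreau's identity and Fenchel's equality, a call to the oracle for $h$ can be answered with one call to the oracle for $g$. Products with $K=I$ reveal nothing. We may therefore assume that the algorithm makes at most $2T$ proximal calls to $f$ or $g$.

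Simulate the algorithm with relaxed functions. At call $t$, keep the ball constraint and the objective, but drop every link with index greater than $2t$. Link $n$ is always dropped, so the simulation is the same for both problems.

Condition on the algorithm's random seed. By induction, the $t$th query depends only on $v_1,\dots,v_{2t-1}$. Its answer $p$ depends only on $v_1,\dots,v_m$, where $m=2t$ for a call to $g$ and $m=2t+1$ for a call to $f$. In both cases, the dropped links of the queried function involve only vectors $v_j$ with $j>m$.

Given $v_1,\dots,v_m$, each $v_j$ with $m<j\le n$ is uniform on the unit sphere of their orthogonal complement. Since $\|p\|\le R_x$, Chebyshev's inequality gives

$$\mathbb P\big(|\langle v_j,p\rangle|>\gamma/2\big)\le\frac{4R_x^2}{\gamma^2(N-n)}.$$

For large enough $N$, a union bound over $t$ and $j$ shows that, with probability at least $0.9$, every answer satisfies the dropped links of the queried function. A minimizer of a relaxed problem that satisfies the dropped constraints also minimizes the original problem. On this event, the simulation therefore coincides with the true execution on both problems, and the two outputs are equal.

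Both gaps are nonnegative, so Lemma 4 shows that the expectation of their sum is at least

$$\frac{0.81\,R_xR_y}{12T}\ge\frac{R_xR_y}{16T}.$$

This expectation is over the seed and the family $v_1,\dots,v_n$. Some fixed family therefore attains the same bound. ∎
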